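\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\V}{\mathcal V}
\newcommand{\Tg}{\mathcal T^g_\eta}
\newcommand{\Pg}{\mathcal P^g_\eta}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\DReg}{DReg}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of Stationarity-Based Regret Bounds for Time-Varying Nonconvex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hallak recently showed that one proximal-gradient step per round achieves local regret
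$O(\sqrt{T(1+\V(T))})$ on nonconvex composite losses with gradient variation $\V(T)$.
We prove this theorem in two displayed lines, with smaller constants, from the optimality condition of the proximal step and the mean value theorem.
The idea is to write each objective as the sum of the increments received so far.
An increment never changes after it arrives, so its contribution telescopes exactly as in offline optimization.
The same tools shorten the passage from local to dynamic regret for convex losses, and recover the guarantees of the nested method.
When $\V(T)=O(T^\alpha)$, they also reduce the iteration bound of that method from $O(T^{3-2\alpha})$ to $O(T^{2-\alpha})$.
\end{abstract}

\noindent\textbf{Keywords:} online optimization, nonconvex, local regret, proximal-gradient, summation by parts

\section{Introduction}

\subsection{The Time-Varying Composite Model}

We work in the model of Hallak \cite{H26}.
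In round $t\in[T]=\{1,\ldots,T\}$, a learner commits to a point $x_t\in\C$ and is then shown the problem
\begin{equation}\tag{P}
\min_{x\in\real^n}\{F_t(x):=f_t(x)+g(x)\}.
\end{equation}
The losses may be nonconvex and adversarially chosen, subject to the following standing assumptions.
\begin{itemize}
\item The regularizer is $g=g_0+\delta_\C$. Here $\delta_\C$ is the indicator of a nonempty compact convex set $\C$ of diameter $D$, and $g_0:\real^n\to\real$ is convex and $L_g$-Lipschitz on $\C$.
\item Every $f_t:\real^n\to\real$ is differentiable on $\C$, and its gradient is $L_f$-Lipschitz there.
\item For some $M>0$, we have $|F_t|\le M$ and $\|\nabla f_t\|\le M$ on $\C$ for all $t\in[T]$.
\end{itemize}

\paragraph{Benchmarks.}
For convex losses, performance is usually measured by the dynamic regret
\[
\DReg(T):=\sum_{t=1}^T\Bigl(F_t(x_t)-\min_{\C}F_t\Bigr).
\]
Without convexity the minima are in general out of computational reach. One then sums a first-order residual instead, which gives the local regret of Section~\ref{sec:measure}.

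\subsection{Contribution and Main Results}

Our main target is the single-call regret theorem \cite[Theorem~3.3]{H26}, the nonconvex guarantee that requires the longest argument in that paper.
We also prove its three companion theorems.

\begin{itemize}
\item \textbf{Single-call guarantee.}
Theorem~\ref{thm:main} gives this result under the same hypotheses, with $2M+D\V(T)$ in place of $8M+2D\V(T)$.
The proof uses only the two elementary facts in Section~\ref{sec:prelim}, and no other result of this paper.

\item \textbf{From local to dynamic regret.}
Theorem~\ref{thm:convex} gives \cite[Theorem~2.1]{H26} by adding two linear inequalities.
It dispenses with the proximal-gradient inequality used there, and hence with smoothness and the stepsize restriction.

\item \textbf{Nested guarantees.}
Theorem~\ref{thm:nested} gives \cite[Theorems~3.1 and~3.2]{H26}, along with a sharper bound on the total number of inner iterations.
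For the regret bound of the nested method we keep the original argument, which is already very short, and claim no simplification.
\end{itemize}

\subsection{Related Work}

\paragraph{Sliding-window local regret.}
Hazan, Singh and Zhang \cite{HSZ17} introduced local regret for window-averaged losses.
Hallak, Mertikopoulos and Cevher \cite{HMC21} extended it to composite problems.
Both papers count inner iterations over the whole horizon rather than round by round, an idea we borrow in Theorem~\ref{thm:nested}.

\paragraph{Instantaneous losses under a variation budget.}
For unconstrained nonconvex losses, Roy et al.\ \cite[Theorem~3.1]{RBGM19} and Iwakiri et al.\ \cite[Theorem~3.1]{IKIT24} bound cumulative gradient norms by the variation of the function values.
They apply the descent lemma, telescope $f_t(x_t)$, and pay an error term at each change of loss.
The latter paper also exploits the freedom to shift each loss by a constant.
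Guan, Zhou and Liang \cite{GZL24} prove that online gradient descent is optimal for unsmoothed local regret in their single-oracle setting.
For convex composite problems, Kamijima, Marumo and Takeda \cite{KMT26} measure variation through the two-point differences $f_t(x)-f_t(y)$, which also underlie our estimate, and argue with potential functions.

\paragraph{Positioning of the present work.}
The closest argument is that of \cite{H26}.
It quotes a sufficient decrease lemma, which rests on the descent lemma.
It then builds auxiliary losses normalized at an anchor point, and checks that they produce the same iterates, remain bounded, and satisfy the same decrease estimate.
Finally, it splits the total decrease into a telescoping part and a drift part, treats the last round separately, and estimates each part.

We retain the classical plan of summing a one-step decrease.
The descent lemma becomes unnecessary, and the normalization, its three checks and the splitting are replaced by one exchange of the order of summation.
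That exchange is Abel's summation by parts.
Algebraically, its outcome agrees with the decomposition in \cite{H26} if the anchor is placed at the final iterate and the terms are regrouped.
The simplification lies in reaching this outcome directly, without constructing the auxiliary problem.

\subsection{Mathematical Preliminaries and Notation}
\label{sec:prelim}

For $\eta>0$ and $x,d\in\real^n$, the proximal step and its residual are
\[
\Tg(x;d):=\argmin_{z\in\C}\Bigl\{\eta g(z)+\tfrac12\|z-x+\eta d\|^2\Bigr\},
\qquad
\Pg(x;d):=\frac{x-\Tg(x;d)}{\eta}.
\]
We use two facts.
The first is the optimality condition of this minimization: if $x^+=\Tg(x;d)$ and $G=\Pg(x;d)$, then
\begin{equation}\label{eq:opt}
g(z)-g(x^+)\ \ge\ \langle G-d,\,z-x^+\rangle\qquad\text{for all }z\in\C.
\end{equation}
To verify it, compare $x^+$ with $x^++\lambda(z-x^+)$, use the convexity of $g$, divide by $\eta\lambda$, and let $\lambda\downarrow0$.

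The second is the mean value theorem: if $h$ is differentiable on $\C$ and $x,y\in\C$, then
\begin{equation}\label{eq:mvt}
h(x)-h(y)=\langle\nabla h(\xi),\,x-y\rangle\qquad\text{for some }\xi\in[x,y].
\end{equation}

\section{The Local Regret Measure}
\label{sec:measure}

We first recall from \cite{H26} the two quantities in which the guarantees are stated.

\begin{definition}[Local regret]
For decisions $x_1,\ldots,x_T\in\C$ and a stepsize $\eta>0$, set
\[
G_t:=\Pg\bigl(x_t;\nabla f_t(x_t)\bigr),
\qquad
\Reg(T):=\sum_{t=1}^T\|G_t\|.
\]
\end{definition}

\begin{definition}[Gradient variation]
Set
\[
v_t:=\max_{x\in\C}\|\nabla f_{t+1}(x)-\nabla f_t(x)\|,
\qquad
\V(T):=\sum_{t=1}^{T-1}v_t.
\]
\end{definition}

For convex losses, a bound on local regret carries over to dynamic regret.
The calculation below is the composite form of the familiar estimate of the Frank--Wolfe gap by the gradient mapping; cf.\ \cite{BG18}.

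\begin{theorem}[From local to dynamic regret]\label{thm:convex}
Let every $f_t$ be convex on $\C$. For any $\eta>0$ and any decisions in $\C$,
\[
\DReg(T)\le\bigl(D+\eta(M+L_g)\bigr)\Reg(T).
\]
When $\eta\le1/L_f$, the factor is at most $D+(M+L_g)/L_f$.
\end{theorem}

\begin{proof}
Let $z\in\C$, $d=\nabla f_t(x_t)$ and $x^+=\Tg(x_t;d)=x_t-\eta G_t$.
Combining $f_t(x_t)-f_t(z)\le\langle d,x_t-z\rangle$ with \eqref{eq:opt} gives
\[
F_t(x_t)-F_t(z)
\le\langle d,\eta G_t\rangle+\bigl(g(x_t)-g(x^+)\bigr)+\langle G_t,x^+-z\rangle
\le(\eta M+\eta L_g+D)\|G_t\|.
\]
Choose $z$ to minimize $F_t$ and sum over $t$.
\end{proof}

\section{Methods and Guarantees}

\subsection{The Two Online Methods}

Both methods of \cite{H26} start from $x_1\in\C$ and use a fixed stepsize $\eta$. After $f_t$ is revealed, they proceed as follows.

\begin{description}
\item[Single-call method.] Set $x_{t+1}=\Tg(x_t;\nabla f_t(x_t))$.
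\item[Nested method.] Given a tolerance $\delta_t>0$, start from $y=x_t$. While $\|\Pg(y;\nabla f_t(y))\|>\delta_t$, replace $y$ by $\Tg(y;\nabla f_t(y))$. Then set $x_{t+1}=y$.
\end{description}

\subsection{Single-call Proximal-Gradient Method}

We now come to the main theorem.

\begin{theorem}[Single-call regret bound]\label{thm:main}
Let $\eta\in(0,1/L_f)$. For every $T\ge1$, the single-call method satisfies
\[
\sum_{t=1}^T\|G_t\|^2\le\frac{2M+D\,\V(T)}{\eta(1-\eta L_f)}
\qquad\text{and}\qquad
\Reg(T)\le\sqrt{\frac{T\bigl(2M+D\,\V(T)\bigr)}{\eta(1-\eta L_f)}}.
\]
Thus $\V(T)=O(T^\alpha)$ with $\alpha\in[0,1)$ implies $\Reg(T)=O(T^{(1+\alpha)/2})$.
\end{theorem}

\begin{proof}
\textbf{Step 1: One round.}
We have $x_t-x_{t+1}=\eta G_t$.
Add \eqref{eq:opt} with $z=x_t$ to \eqref{eq:mvt} with $h=f_t$.
For some $\xi_t\in[x_t,x_{t+1}]$, which lies within $\eta\|G_t\|$ of $x_t$, this gives
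\begin{equation}\label{eq:one}
F_t(x_t)-F_t(x_{t+1})
\ \ge\ \bigl\langle G_t+\nabla f_t(\xi_t)-\nabla f_t(x_t),\,\eta G_t\bigr\rangle
\ \ge\ \eta(1-\eta L_f)\|G_t\|^2.
\end{equation}

\noindent\textbf{Step 2: Each increment telescopes.}
Write $F_t=h_1+\cdots+h_t$, where $h_1=F_1$ and $h_s=f_s-f_{s-1}$ for $s\ge2$. Then
\begin{equation}\label{eq:all}
\sum_{t=1}^T\bigl(F_t(x_t)-F_t(x_{t+1})\bigr)
=\sum_{s=1}^T\sum_{t=s}^T\bigl(h_s(x_t)-h_s(x_{t+1})\bigr)
=\sum_{s=1}^T\bigl(h_s(x_s)-h_s(x_{T+1})\bigr).
\end{equation}
In the last sum, the term $s=1$ is at most $2M$, and each term $s\ge2$ is at most $Dv_{s-1}$ by \eqref{eq:mvt}.
Together with \eqref{eq:one}, this proves the first bound. The second follows by Cauchy--Schwarz.
\end{proof}

\begin{remark}[What the proof uses]
The constant $M$ enters only through the first objective, and $2M$ may be replaced by the initial gap $F_1(x_1)-\min_\C F_1$.
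No bound on the later objectives or on the gradients is needed.
Moreover, Step~2 does not involve the update rule, so it applies to arbitrary points $x_1,\ldots,x_{T+1}\in\C$.
\end{remark}

\subsection{Nested Proximal-Gradient Method}

The last observation lets us treat the nested method with the same two displays.
Let $\tau_t$ be the number of inner updates in round $t$. That round evaluates $\tau_t+1$ gradients.

\begin{theorem}[Regret and complexity of the nested method]\label{thm:nested}
For any $\eta>0$ for which the inner loops terminate,
\[
\Reg(T)\le\frac D\eta+\sum_{t=1}^{T-1}\delta_t+\V(T).
\]
If $\eta\in(0,1/L_f)$, they do terminate, and
\[
\tau_t\le\frac{2M}{\eta(1-\eta L_f)\,\delta_t^2}\quad\text{for all }t\in[T],
\qquad
\sum_{t=1}^T\tau_t\delta_t^2\le\frac{2M+D\,\V(T)}{\eta(1-\eta L_f)}.
\]
\end{theorem}

\begin{proof}
Let $G=\Pg(x;d)$ and $G'=\Pg(x;d')$.
Apply \eqref{eq:opt} at each of the two proximal points, with $z$ equal to the other, and add.
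The result is $\|G-G'\|^2\le\langle d-d',G-G'\rangle$, so $\|G-G'\|\le\|d-d'\|$.
As in \cite{H26}, the stopping rule now gives, for $t<T$,
\[
\|G_{t+1}\|\le\bigl\|\Pg\bigl(x_{t+1};\nabla f_t(x_{t+1})\bigr)\bigr\|+v_t\le\delta_t+v_t.
\]
Since $\|G_1\|\le D/\eta$, the regret bound follows.

Next let $\eta<1/L_f$.
Inequality \eqref{eq:one} holds for a step from any point of $\C$, so each inner update lowers $F_t$ by at least $\eta(1-\eta L_f)\delta_t^2$.
As $|F_t|\le M$, the loop terminates, and
\[
\eta(1-\eta L_f)\,\tau_t\delta_t^2\le F_t(x_t)-F_t(x_{t+1}).
\]
The right-hand side is at most $2M$. By Step~2 above, its sum over $t$ is at most $2M+D\,\V(T)$.
\end{proof}

\paragraph{A choice of tolerances.}
Suppose that $\V(T)=O(T^\alpha)$ with $\alpha\in[0,1)$, and take $\eta=1/(2L_f)$ and $\delta_t=T^{\alpha-1}$. Then
\[
\Reg(T)=O(T^\alpha),\qquad\sum_{t=1}^T(\tau_t+1)=O(T^{2-\alpha}).
\]
For these parameters, the count in \cite{H26} is $O(T^{3-2\alpha})$.
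At $\alpha=\tfrac12$, the bound falls from $O(T^2)$ to $O(T^{3/2})$.

\medskip
The convex guarantees for both methods follow at once.

\begin{corollary}[Convex losses]
Let every $f_t$ be convex on $\C$, let $\eta\in(0,1/L_f)$, and let $\V(T)=O(T^\alpha)$ with $\alpha\in[0,1)$.
The single-call method has $\DReg(T)=O(T^{(1+\alpha)/2})$.
The nested method with $\sum_{t=1}^T\delta_t=O(T^\alpha)$ has $\DReg(T)=O(T^\alpha)$.
\end{corollary}

\begin{proof}
Insert the regret bounds of Theorems~\ref{thm:main} and~\ref{thm:nested} into Theorem~\ref{thm:convex}.
\end{proof}

\section{Conclusion}

The single-call regret theorem is the offline telescoping argument applied to each increment of the objective.
The initial objective supplies at most $2M$ of descent over the whole run, and the change from $f_t$ to $f_{t+1}$ supplies at most $Dv_t$.
This accounting does not depend on how the iterates are produced, so it controls both the residuals of the single-call method and the total work of the nested one.

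\begin{thebibliography}{9}

\bibitem{BG18}
K.~Balasubramanian and S.~Ghadimi,
\emph{Zeroth-order nonconvex stochastic optimization: Handling constraints, high-dimensionality and saddle-points},
arXiv:1809.06474, 2018.

\bibitem{GZL24}
Z.~Guan, Y.~Zhou, and Y.~Liang,
\emph{On the hardness of online nonconvex optimization with single oracle feedback},
ICLR, 2024.

\bibitem{H26}
N.~Hallak,
\emph{A stationarity-based regret framework for time-varying nonconvex composite optimization},
arXiv:2611.27218, 2026.

\bibitem{HMC21}
N.~Hallak, P.~Mertikopoulos, and V.~Cevher,
\emph{Regret minimization in stochastic non-convex learning via a proximal-gradient approach},
ICML, 2021; arXiv:2010.06250.

\bibitem{HSZ17}
E.~Hazan, K.~Singh, and C.~Zhang,
\emph{Efficient regret minimization in non-convex games},
ICML, 2017; arXiv:1708.00075.

\bibitem{IKIT24}
H.~Iwakiri, T.~Kamijima, S.~Ito, and A.~Takeda,
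\emph{Prediction-correction algorithm for time-varying smooth non-convex optimization},
arXiv:2402.06181, 2024.

\bibitem{KMT26}
T.~Kamijima, N.~Marumo, and A.~Takeda,
\emph{Accelerated proximal gradient method for non-strongly convex time-varying optimization},
arXiv:2610.11425, 2026.

\bibitem{RBGM19}
A.~Roy, K.~Balasubramanian, S.~Ghadimi, and P.~Mohapatra,
\emph{Multi-point bandit algorithms for nonstationary online nonconvex optimization},
arXiv:1907.13616, 2019.

\end{thebibliography}
\end{document}
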